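# A SHORT PROOF OF AN EXISTENCE THEOREM IN NONDIFFERENTIABLE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

### Abstract

Craven, Mond and Parida proved an existence theorem for a program whose objective contains square roots of positive semidefinite quadratic forms, and for its stationary-point problem. We prove their theorem by one minimization over a compact set and one separation of convex sets. Their assumptions of pseudoconcave constraints, a Slater condition and a feasible point with a strictly positive gradient-type vector are retained. Pseudoconvexity of the objective is needed only at that point.

### 1. Introduction

Let $f: X^0\to R$ and $g: X^0\to R^m$ be differentiable on an open set $X^0\subset R^n$ containing the nonnegative orthant $R^n_+$. Let $B_j$, $j\in J=\{1,\dots,p\}$, be symmetric positive semidefinite $n\times n$ matrices. The program studied by Craven, Mond and Parida [2] is

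$$\text{(P): Minimize } F(x)=f(x)+\sum_{j\in J}(x^TB_jx)^{1/2}\quad\text{over } X=\{x\in R^n_+ : g(x)\ge0\}.$$

(The inclusion $R^n_+\subset X^0$ is implicit in their theorem, which takes $g$ to be pseudoconcave on $R^n_+$.) Write $K(x)=\{j\in J: B_jx=0\}$ and

$$q(x)=\nabla f(x)+\sum_{j\in J\setminus K(x)}B_jx/(x^TB_jx)^{1/2},$$

and let $A(x)$ be the matrix with columns $\nabla g_1(x),\dots,\nabla g_m(x)$. The associated stationary-point problem is the following.

(CP): Find $x\in X$, $u\in R^m_+$ and $w_j\in R^n$, $j\in K(x)$, for which

$$\left.\begin{aligned}
&\chi\equiv q(x)+\sum_{j\in K(x)}B_jw_j-A(x)u\ge0,\\
&w_j^TB_jw_j\le1\quad(j\in K(x)),\\
&\chi^Tx=0,\qquad u^Tg(x)=0.
\end{aligned}\right\}\tag{1.1}$$

Theorem 1 of [2] states that (CP) and (P) are both solvable under Conditions 1–3 of Section 2. Its proof truncates $X$ by $\sum_k x_k\le\alpha$ and obtains multipliers for every truncated program from results of Sinha [11] and of Mond and Schechter [7]. It then lets $\alpha\to\infty$, extracts a limiting direction from the normalized minimizers, and reaches a contradiction in each of two cases.

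Here (P) is solved first. The hypotheses supply an explicit compact set outside which no feasible point improves on a given one, so no sequence of programs is needed. The multipliers at the minimizer then come from separating a sum of ellipsoids from a finitely generated cone. Nothing is quoted from [2], [7] or [11] in the proofs, and no multiplier rule is assumed.

### 2. Preliminaries

Inequalities between vectors are componentwise, and $F'(x;z)$ denotes the one-sided derivative of $F$ at $x$ in the direction $z$. For $j\notin K(x)$ we have $x^TB_jx>0$, so the $j$th square root is differentiable at $x$. For $j\in K(x)$ its value at $x+\tau z$, $\tau\ge0$, is $\tau(z^TB_jz)^{1/2}$. This gives the formula (compare [7])

$$F'(x;z)=q(x)^Tz+\sum_{j\in K(x)}(z^TB_jz)^{1/2}.\tag{2.1}$$

We call $F$ *pseudoconvex at* $x\in X$ (always with respect to $X$) if

$$y\in X,\quad F'(x;y-x)\ge0\quad\Longrightarrow\quad F(y)\ge F(x).$$

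We call $g$ *pseudoconcave on* $R^n_+$ if, for every $i$ and all $x,y\in R^n_+$,

$$\nabla g_i(x)^T(y-x)\le0\quad\Longrightarrow\quad g_i(y)\le g_i(x).$$

The three hypotheses of [2, Theorem 1] are as follows. The word "affine" refers to the restriction to $R^n_+$.

**CONDITION 1.** *The map $g$ is pseudoconcave on $R^n_+$, and some $\hat x\in X$ has $g_i(\hat x)>0$ for every non-affine $g_i$.*

**CONDITION 2.** *Some $\bar x\in X$ has $q(\bar x)>0$.*

**CONDITION 3.** *For every $u\in R^m_+$, the function $F$ is pseudoconvex at each point of*

$$X_u=\{x\in X: F'(x;y-x)\ge (A(x)u)^T(y-x)\text{ for some }y\in X,\ y\ne x\}.$$

In [2], $u$ is restricted to the set $U$ of those $u$ for which $X_u$ is nonempty, which gives the same condition.

We use two textbook facts about $R^n$. A finitely generated convex cone is closed [9, Theorem 19.1]. Two disjoint nonempty closed convex sets, one of them bounded, can be strongly separated by a hyperplane [9, Corollary 11.4.2]. They combine as follows.

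**LEMMA 1.** *Let $C\subset R^n$ be nonempty, compact and convex, and let $N$ be the set of nonnegative combinations of finitely many vectors $a_i$ (with $N=\{0\}$ if there are none). If $C\cap N=\emptyset$, then some $z$ satisfies $c^Tz<0$ for all $c\in C$ and $a_i^Tz\ge0$ for all $i$.*

**PROOF.** Since $N$ is closed, some $z$ has $\max_{c\in C}c^Tz<\inf_{v\in N}v^Tz$. A linear function that is bounded below on the cone $N$ has infimum zero there. ∎

### 3. Main results

The first step does not use Condition 1.

**LEMMA 2.** *If $\bar x$ satisfies Condition 2 and $F$ is pseudoconvex at $\bar x$, then (P) has an optimal solution in*

$$S=\{x\in X: q(\bar x)^Tx\le q(\bar x)^T\bar x\}.$$

**PROOF.** The set $S$ is closed and contains $\bar x$. It is bounded because $q(\bar x)>0$ and $X\subset R^n_+$. Let $x^*$ minimize the continuous function $F$ over $S$. If $y\in X\setminus S$, then (2.1) gives

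$$F'(\bar x;y-\bar x)\ge q(\bar x)^T(y-\bar x)>0,$$

and therefore $F(y)\ge F(\bar x)\ge F(x^*)$. ∎

The second step uses only Condition 1.

**LEMMA 3.** *Under Condition 1, every optimal solution $x$ of (P) extends to a solution $(x,u,w_j)$ of (CP).*

**PROOF.** Count the sign constraints as further affine constraints, by putting $g_{m+k}(y)=y_k$ for $k=1,\dots,n$. Let $I=\{i\le m+n: g_i(x)=0\}$, let $N$ be the cone generated by the vectors $a_i=\nabla g_i(x)$, $i\in I$, and let

$$C=q(x)+\sum_{j\in K(x)}\{B_jw: w^TB_jw\le1\}.$$

Diagonalizing $B_j$ shows that the $j$th summand is a solid ellipsoid in the range of $B_j$. Thus $C$ is compact and convex. Moreover,

$$\text{for each } h\in R^n \text{ there is } c\in C \text{ with } F'(x;h)=c^Th.\tag{3.1}$$

Indeed, by (2.1) we may take $w=h/(h^TB_jh)^{1/2}$ in the $j$th summand, or $w=0$ if the denominator vanishes.

Suppose that $C\cap N=\emptyset$, and take $z$ from Lemma 1. Put $h=z+\varepsilon(\hat x-x)$, with $\varepsilon>0$ so small that $c^Th<0$ on the compact set $C$. Then $F'(x;h)<0$ by (3.1).

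Let $i\in I$. If $g_i$ is affine, then $a_i^T(\hat x-x)=g_i(\hat x)\ge0$, so $a_i^Th\ge0$. If it is not, then $g_i(\hat x)>0=g_i(x)$, and pseudoconcavity forces $a_i^T(\hat x-x)>0$, so $a_i^Th>0$. The constraints outside $I$ are strict at $x$. Hence, for small $\tau>0$, the point $x+\tau h$ lies in $R^n_+$ and satisfies $g(x+\tau h)\ge0$. Since $F'(x;h)<0$, this contradicts the optimality of $x$.

So $C$ meets $N$. That is,

$$q(x)+\sum_{j\in K(x)}B_jw_j=\sum_{i=1}^{m+n}u_i\nabla g_i(x),$$

where $w_j^TB_jw_j\le1$, every $u_i\ge0$, and $u_i=0$ for $i\notin I$. With $u=(u_1,\dots,u_m)^T$, this equation says that $\chi=(u_{m+1},\dots,u_{m+n})^T\ge0$. The relations $u_ig_i(x)=0$, $i\le m+n$, give $u^Tg(x)=0$ and $\chi^Tx=0$. ∎

**THEOREM 1.** *Assume Conditions 1 and 2, and let $F$ be pseudoconvex at the point $\bar x$ of Condition 2. Then (P) has an optimal solution $x^*$ with $q(\bar x)^Tx^*\le q(\bar x)^T\bar x$, and every optimal solution of (P) extends to a solution of (CP).*

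**PROOF.** Combine Lemmas 2 and 3. ∎

**COROLLARY 1** (Craven, Mond and Parida [2, Theorem 1]). *Under Conditions 1, 2 and 3, (CP) has a solution and (P) has an optimal solution.*

**PROOF.** Let $x,y\in X$ be distinct, with $F'(x;y-x)\ge0$. Then $x\in X_u$ for $u=0$, so Condition 3 gives $F(y)\ge F(x)$. Thus $F$ is pseudoconvex at every point of $X$, in particular at $\bar x$, and Theorem 1 applies. ∎

This completes the proof of the theorem of [2]. It also shows that Condition 3 is equivalent to pseudoconvexity of $F$ at all points of $X$.

**REMARK.** In [2], optimality is deduced from (CP). We have not needed that implication, but under Conditions 1 and 3 it can be checked directly. Let $(x,u,w_j)$ solve (CP), and let $y\in X$.

If $u_i>0$, then $g_i(x)=0$, and we claim that $\nabla g_i(x)^T(y-x)\ge0$. Otherwise $g_i$ has a negative minimum on the segment $[x,y]$, attained at a point $v$ other than the endpoints. There $\nabla g_i(v)^T(x-v)=0$, and pseudoconcavity gives the contradiction $g_i(x)\le g_i(v)<0$.

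Now (2.1), (1.1) and the Schwarz inequality for the forms $B_j$ yield

$$F'(x;y-x)\ge\chi^Ty+(A(x)u)^T(y-x)\ge0.$$

Hence $F(y)\ge F(x)$, and $x$ is optimal.

The other existence results of [2] follow at once. If $f$ is convex on $X$, then so is $F$, and $F$ is then pseudoconvex at $\bar x$. Thus Theorem 1 contains [2, Corollary 1]. Taking every $B_j=0$ in Lemma 2 gives [2, Theorem 2], without its pseudoconcavity and Slater assumptions on $g$.

Both steps of the proof have precedents. The use of one strictly positive value of a map to confine a problem to a compact set belongs to complementarity theory; see Moré [8] for monotone maps and Karamardian [3] for pseudomonotone maps. Lemma 2 adapts that idea to the function $F$. Bounds of a related kind for convex programs were given by Mangasarian and McLinden [5].

The statement of Lemma 3 is not new. It is the necessary condition used in [2], and it derives from Sinha [11], Mond [6], and Mond and Schechter [7]. Schechter [10] treated such terms as support functions of compact convex sets, which is the viewpoint behind (3.1). Tilting a direction towards a Slater point is a classical device; see Arrow, Hurwicz and Uzawa [1] and Mangasarian [4]. The contribution of this note is the reduction of the theorem of [2] to these two short arguments, together with the weaker hypothesis that results.

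Example (A) shows that Theorem 1 is strictly more general than Corollary 1. Example (B) shows that Condition 1, although unnecessary for (P), cannot be dropped for (CP).

**Example (A)** Minimize $F(x)=2\sin x+(x^2)^{1/2}$ subject to $g(x)=x\ge0$.

Condition 1 holds, and $q(\bar x)=3$ at $\bar x=2\pi$. Since $F(\bar x+t)-F(\bar x)=t+2\sin t\ge0$ for $t\ge0$, the function $F$ is pseudoconvex at $\bar x$. So Theorem 1 applies; the minimum is at $0$. Condition 3 fails, because $F$ has zero derivative at $2\pi/3$ while $F(0)<F(2\pi/3)$.

**Example (B)** Minimize $F(x)=x$ subject to $g(x)=-(x-1)^2\ge0$, $x\ge0$, with $B_1=0$.

Here $X=\{1\}$, and Conditions 2 and 3 hold. At $x=1$ we have $\chi=1$ for every $u$, so $\chi x\ne0$ and (CP) has no solution.

### References

[1] K. J. Arrow, L. Hurwicz and H. Uzawa, "Constraint qualifications in maximization problems," *Naval Res. Logist. Quart.* 8 (1961), 175–191.

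[2] B. D. Craven, B. Mond and J. Parida, "On a complementarity problem associated with nondifferentiable programming," *J. Austral. Math. Soc. Ser. B* (1984).

[3] S. Karamardian, "Complementarity problems over cones with monotone and pseudomonotone maps," *J. Optim. Theory Appl.* 18 (1976), 445–454.

[4] O. L. Mangasarian, *Nonlinear programming* (McGraw-Hill, New York, 1969).

[5] O. L. Mangasarian and L. McLinden, "Simple bounds for solutions of monotone complementarity problems and convex programs," *Math. Programming* 32 (1985), 32–40.

[6] B. Mond, "A class of nondifferentiable mathematical programming problems," *J. Math. Anal. Appl.* 46 (1974), 169–174.

[7] B. Mond and M. Schechter, "On a constraint qualification in a nondifferentiable programming problem," *Naval Res. Logist. Quart.* 23 (1976), 611–613.

[8] J. J. Moré, "Classes of functions and feasibility conditions in nonlinear complementarity problems," *Math. Programming* 6 (1974), 327–338.

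[9] R. T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, 1970).

[10] M. Schechter, "A subgradient duality theorem," *J. Math. Anal. Appl.* 61 (1977), 850–855.

[11] S. M. Sinha, "An extension of a theorem on supports of a convex function," *Management Sci.* 12 (1966), 380–384.
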